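# Sharp Limits of Recalibration after Downsampling for Imbalanced Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Rare-event classifiers are often trained by discarding most negatives, fitting a generalized linear model (GLM) to what remains, and recalibrating the scores. Chen, Blanchet, Dembczynski, Nern and Flores observed that this procedure can be biased. We determine how large the damage can be, measured by the worst-case loss of area under the ROC curve (AUC) over covariate distributions. For a correctly specified probit model, downsampling can take the AUC from nearly one to nearly zero while discarding almost no Fisher information. Among links in an extreme value domain of attraction, this collapse is avoided exactly when the tail is exponential or polynomial up to constant factors. We also find the order of the worst-case loss of logistic regression at every downsampling rate $\alpha$. For probit data with event probability $p$, it is $\min\{1,(1+\log^2(\alpha/p))/\log(1/p)\}$.

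## 1 Introduction

In advertising, fraud detection and medical screening, positives are so scarce that most negatives are dropped before training. This changes the conditional class probabilities, so a correction is needed. One option is to build the downsampling rate into the likelihood. The other is to train as usual and then pass the scores through a monotone map, such as an isotonic regression.

Chen et al. [2] develop the first option for GLMs whose link has a regular tail. They find that no efficiency is lost when the downsampling rate $\alpha$ is much larger than the event probability $p$. They recommend a rate of order $p$ once computation is charged for. For the second option, their Lemma 1 gives conditions under which the recalibrated scores are biased. It leaves open how large the bias can be, which links suffer from it, and how it depends on $\alpha$.

We answer these three questions. A monotone map cannot repair a wrong ordering, so we measure the error through the AUC.

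**Contributions and Overview of Results.**

1) We construct five-point probit models whose true ranking has AUC tending to one, while the probit fit on the downsample has AUC tending to zero. Such models exist along every sequence with $\alpha\to0$ and $\alpha/p\to\infty$ (Proposition 4).

2) We classify the pairs of true and working links that tolerate downsampling when $\alpha$ dominates the event probabilities. The worst-case AUC loss is of order $\min\{1,\omega\}$, where $\omega$ measures the distance of the tails from exact exponentials or exact powers. The loss equals one if and only if $\omega=\infty$ (Theorem 1). The tail conditions of [2] therefore do not suffice for recalibration.

3) We give matching upper and lower bounds for logistic regression under a non-logistic link, at all rates $\alpha$ (Theorem 2). The only order that is safe for all the Gumbel-type links we consider is $\alpha\asymp p$ (Corollary 1). For this purpose the order recommended in [2] cannot be improved even when computation is free.

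**Related Work.** Case-control sampling changes only the intercept of a logistic model [15], and this property characterizes the logistic link [7]. The link induced by downsampling is the law of a geometric maximum [13]. The laws that are exactly stable under this operation are of logistic or log-logistic type [16]. Our Lemma 1 is an approximate version of that fact, in the spirit of Hyers' stability theorem [6].

The efficiency of corrected estimators for rare events is studied in [2, 18, 19]. Infinite-imbalance limits for a fixed covariate distribution appear in [5, 14, 17], and Sei [17] connects them to extreme value theory. Our bounds are uniform over covariate distributions, and this changes which tail condition matters.

It is known that the limit of a misspecified case-control fit depends on the sampling design [4, 20], and that a wrong link does not bias the direction for elliptical covariates [9]. Optimal class proportions in high-dimensional models are computed in [10]. Ma, Lyu and Zhang [12] show that rebalancing can improve the AUC under misspecification. Their well-specified theory assumes that every class weighting leaves the population ranking optimal. We show that a correct probit model can violate this assumption as badly as possible.

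Bounds on AUC regret in terms of logistic regret, and the advantage of balanced losses in such bounds, are due to Kotłowski, Dembczyński and Hüllermeier [8]; see also [1]. Our Proposition 2 is a variant normalized per positive example. The use of a few leverage points to mislead a loss minimizer is familiar from Long and Servedio [11].

**Notation.** A *link* is a continuous, strictly increasing c.d.f. $F$ on $\mathbb R$. We write $\bar F=1-F$, $\ell_F=\log(F/\bar F)$ and $q_F=\ell_F^{-1}$. The logistic and normal c.d.f.s are $\sigma$ and $\Phi$. We put $\varphi(w)=w-1+e^{-w}$. For a function $g$, let $\operatorname{osc}g=\limsup_{z\to\infty}g(z)-\liminf_{z\to\infty}g(z)$, with value $\infty$ if $g$ is unbounded at infinity. Positive constants $c,C$ may change from line to line.

## 2 Problem Setup

An *$F$-instance* is a law of $(X,Y)$ in which $X\in\mathbb R^d$ is bounded with nonsingular covariance and
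$$\mathbb P(Y=1\mid X=x)=\bar F(z(x)),\qquad z(x)=\tau+\theta_*^Tx .$$
The dimension is arbitrary. Let $p=\mathbb P(Y=1)$, and let $P_y$ be the law of $X$ given $Y=y$.

Downsampling keeps every positive, and keeps each negative independently with probability $\alpha=e^{-L}$. In the downsample, the log-odds of a negative at $x$ is
$$t(x)=\ell_F(z(x))-L .$$
We call $t(x)$ the *level* of $x$. The log ratio of negatives to positives in the downsample is
$$A=\log\frac{\alpha(1-p)}{p}=\log\int e^t\,dP_1, \tag{1}$$
and the proportion of positives is $\pi=\sigma(-A)$.

Given a *working link* $H$, a *fit* is an affine function $s$ for which $\bar H(s(x))$ minimizes the population log-loss on the downsample. For $H=F$ this is the population version of procedure (1) of [2], with a free intercept. Fits exist because the loss is continuous and coercive in the coefficients.

With $u=\ell_H(s)$, the log-loss equals $\pi\int[\log(1+e^u)+e^t\log(1+e^{-u})]\,dP_1$. Subtracting its value at $u=t$ and dividing by $\pi$ shows that the fits are the minimizers of
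$$\mathcal E(s)=\int D(t,u)\,dP_1,\qquad D(t,u)=\int_t^u\sigma(v)(1-e^{t-v})\,dv .$$
The function $D$ increases as $u$ moves away from $t$. The two expressions for the loss give
$$\sigma(\min\{t,u\})\,\varphi(u-t)\le D(t,u)\le\sigma(\max\{t,u\})\,\varphi(u-t), \tag{2}$$
$$D(t,u)\le e^u+e^t(1+|u|). \tag{3}$$

Small scores indicate positives. For independent $X_1\sim P_1$ and $X_0\sim P_0$, define
$$\mathrm{AUC}(s)=\mathbb P\big(s(X_1)<s(X_0)\big)+\tfrac12\mathbb P\big(s(X_1)=s(X_0)\big).$$
The true index $z$ maximizes this quantity. The *regret* $\mathrm{Reg}\in[0,1]$ is the supremum of $\mathrm{AUC}(z)-\mathrm{AUC}(s)$ over fits $s$. All our lower bounds hold for every fit. A regret near one means that the true ranking is almost perfect and the fitted ranking is almost perfectly wrong.

## 3 Proposed Counterexample

In this section we show that a mismatch of the links at three levels is enough to reverse a ranking. The only condition is on the working link.

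**Assumption 1.** There are $\xi\ge0$ and a positive function $a$ such that, for every $y\in\mathbb R$,
$$\frac{q_H(t+y)-q_H(t)}{a(t)}\to Q(y):=\frac{e^{\xi y}-1}{\xi}\qquad(t\to\infty),$$
where $Q(y)=y$ if $\xi=0$.

This says that $H$ lies in an extreme value domain of attraction [3, Theorem 1.1.6]. It is the derivative-free form of Assumption 4 of [2], and it covers Gaussian, exponential and Pareto tails.

Call levels $t_1<t_2<t_3$ an *$M$-obstruction* if, with $z_i=q_F(t_i+L)$, no affine map $J:\mathbb R\to\mathbb R$ satisfies
$$|\ell_H(Jz_i)-t_i|\le M\quad\text{for } i=1,2,3.$$
We use two ranges of $M$, with the parameters
$$(K,\nu)=\begin{cases}(M/2,\ 1),&0<M\le1,\\(2\log M,\ 1/M),&M\ge10,\end{cases}\qquad \varepsilon=\frac{10\,\varphi(6K)}{\min\{\varphi(-K),\varphi(M/2)\}} .$$
In both ranges $K\le M/2$.

**Proposition 1 (Five-Point Counterexample).** *Suppose Assumption 1 holds and $M$ is in one of these ranges. There is a threshold $T_0=T_0(H,M)$, which can be taken to be $K-2$ when $H=\sigma$, with the following property.*

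*For every $F$, $\alpha$ and $M$-obstruction with $t_1\ge T_0$, there is an $F$-instance on points $x_1,\dots,x_5\in\mathbb R^3$ for which every fit has $s(x_4)>s(x_5)$. Its levels are $(t_1,t_2,t_3,t_3,t_3+K)$ and its $P_1$-masses are proportional to $(\varepsilon,\varepsilon,\varepsilon,1,\nu)$. With universal constants,*
$$\mathrm{Reg}\ge cM\quad(M\le1),\qquad \mathrm{Reg}\ge1-C\frac{\log M}{M}\quad(M\ge10).$$

For large $M$, almost all positives sit at $x_4$ and almost all negatives at $x_5$. The first three points are light, but they can be fitted only by using a covariate that has no true effect. That covariate moves the score of $x_4$ past the score of $x_5$.

**Remark 1.** A nondecreasing recalibration can at best tie $x_4$ with $x_5$. Hence every regret lower bound below survives such recalibration with a factor $1/2$. When the regret tends to one, the recalibrated AUC is at most $1/2+o(1)$.

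**Remark 2.** The sample fit inherits the reversal. On a fixed five-point instance, the empirical loss is a sum of ten nonnegative terms whose weights converge almost surely to positive limits. Its ratio to the population loss therefore tends to one uniformly in $s$. By coercivity, the sample minimizers approach the compact set of fits and eventually satisfy $s(x_4)>s(x_5)$.

Our upper bounds rest on the following converse.

**Proposition 2 (Ranking and Excess Loss).** *Every score $s$ satisfies*
$$\mathrm{AUC}(z)-\mathrm{AUC}(s)\le\frac{\sqrt{2\mathcal E(s)}}{1-\pi},\qquad \mathrm{AUC}(s)\ge\frac{e^{-2\mathcal E(s)}}{16}-\frac\pi2 .$$

## 4 Links That Tolerate Downsampling

We first consider small rates $\alpha$ that still dominate every conditional event probability. This is the uniform version of the lossless case $c=0$ of [2, 18]. Indeed, let $F$ be differentiable. At a point with event probability $\eta$, the corrected conditional likelihood retains the fraction
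$$\frac{\alpha}{\eta+\alpha(1-\eta)}\ge\sigma(t)$$
of the Fisher information, which is close to one when the level $t$ is large. Define
$$\Delta(F,H)=\lim_{T\to\infty}\ \sup\big\{\mathrm{Reg}:\ \alpha\le e^{-T},\ F\text{-instances with }t(X)\ge T\text{ a.s.}\big\}.$$

Call a pair of functions $(\psi_1,\psi_2)$ *admissible* if it has the form $(\lambda_1z,\lambda_2z)$ or $(\lambda\log z,\lambda\log z)$ with positive coefficients. Put
$$\omega(F,H)=\inf_{\text{admissible}}\big\{\operatorname{osc}(\ell_F-\psi_1)+\operatorname{osc}(\ell_H-\psi_2)\big\}\in[0,\infty].$$

**Theorem 1 (Classification of Links).** *Let $F$ be any link, let $H$ satisfy Assumption 1, and write $\omega=\omega(F,H)$. If $\omega=\infty$, then $\Delta(F,H)=1$. Otherwise, with a universal constant $c>0$,*
$$c\min\{1,\omega\}\le\Delta(F,H)\le\min\Big\{\omega,\ 1-\frac{e^{-2\omega}}{16}\Big\}.$$

Since $\ell_F=-\log\bar F+o(1)$ at infinity, a correctly specified model satisfying Assumption 1 falls into exactly one of three classes.

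| Upper tail $\bar F(z)$ | $\Delta(F,F)$ | Examples |
|---|---|---|
| $\sim Ce^{-\lambda z}$ or $\sim Cz^{-\lambda}$ | $0$ | logistic, Laplace, Student |
| $\asymp e^{-\lambda z}$ or $\asymp z^{-\lambda}$, but not as above | in $(0,1)$ | $\exp(-z+\sin\log z)$ |
| any other | $1$ | probit, lognormal tail, $ze^{-z}$ |

**Remark 3.** The tail $ze^{-z}$ satisfies even the stronger Assumption 3 of [2]. Also, $\omega(\Phi,H)=\infty$ for every $H$. Thus no fixed working link satisfying Assumption 1 avoids collapse on probit data. The conditional likelihood of [2] avoids it because its link changes with $\alpha$.

**Remark 4.** In the fixed-design asymptotics of [2], the levels lie in a window $[t_0,t_0+C]$. Suppose that $H=F$ and $t_0\to\infty$. The affine map with slope $a(t_0)/a(t_0+L)$ that sends $q_F(t_0+L)$ to $q_F(t_0)$ then gives $u-t\to0$ uniformly on the window. By Proposition 2, the regret vanishes. So a domain of attraction protects populations with bounded relative risks, while protection for all populations requires the exact tails in the table.

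## 5 Optimal Downsampling Rate for Ranking

In practice the true link is unknown and one fits a logistic regression. We now take $H=\sigma$ and allow every rate $\alpha\in(0,1]$, with no restriction on the levels. Define
$$\Delta_F(p,\alpha)=\sup\{\mathrm{Reg}:\ F\text{-instances with }\mathbb P(Y=1)=p\}.$$
The relevant feature of the link is its curvature $\kappa=q_F''/q_F'$, which vanishes for the logistic link.

**Assumption 2.** The function $q_F$ is twice continuously differentiable with $q_F'>0$, and:

1) $\kappa(t)\to\xi\in[0,\infty)$ and $t^2|\kappa(t)|\to\infty$ as $t\to\infty$;
2) $C^{-1}\le\kappa(t')/\kappa(t)\le C$ for all large $t$ and all $t'\in[t/2,2t]$;
3) if $\xi=0$, then also $\kappa(t)\to0$ as $t\to-\infty$.

The case $\xi=0$ consists of links in the Gumbel domain and includes the probit. Student links have $\xi>0$.

**Theorem 2 (Worst-Case Regret at Every Rate).** *Suppose Assumption 2 holds. Let $\Lambda=\log\frac{1-p}{p}$, let $A$ be as in (1), and put $\Gamma=|\kappa(\Lambda)|(1+A^2)$. There are $c,C,p_0>0$, depending only on $F$, such that for all $p\le p_0$ and $\alpha\in(0,1]$,*
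$$c\min\{1,\Gamma\}\le\Delta_F(p,\alpha)\le C\min\{1,\Gamma\}.$$
*Moreover, $\Delta_F(p,\alpha)\to1$ whenever $p\to0$ and $\Gamma\to\infty$.*

The smallest attainable order is $|\kappa(\Lambda)|$, and balanced downsampling attains it. When $\xi>0$, no rate makes the regret vanish.

**Corollary 1 (The Only Universally Safe Order).** *Let $p_n\to0$. Then $\Delta_F(p_n,\alpha_n)\to0$ for every $F$ satisfying Assumption 2 with $\xi=0$ if and only if $\alpha_n\asymp p_n$. Otherwise some such $F$ has $\limsup_n\Delta_F(p_n,\alpha_n)=1$.*

**Remark 5.** Theorem 2 concerns the population objective, so it also applies when all negatives are kept with weight $\alpha$. With a logistic working model, the conditional MLE differs from our fit only in its intercept, so its worst-case regret is $\Delta_F(p,\alpha)$. Inverse weighting restores the full-data objective, so its worst-case regret is $\Delta_F(p,1)$ at every sampling rate.

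## 6 Application to Probit Regression

We now specialize to $F=\Phi$, the light-tailed example of [2].

**Proposition 3 (Logistic Fit to Probit Data).** *As $p\to0$, uniformly in $\alpha\in(0,1]$,*
$$\Delta_\Phi(p,\alpha)\asymp\min\Big\{1,\ \frac{1+\log^2(\alpha/p)}{\log(1/p)}\Big\}.$$
*It tends to zero if $|\log(\alpha/p)|\ll\sqrt{\log(1/p)}$, and to one if $|\log(\alpha/p)|\gg\sqrt{\log(1/p)}$.*

In particular, logistic regression on a balanced downsample is asymptotically optimal for every covariate distribution. On the full data, its AUC can tend to zero while the optimal AUC tends to one.

Using the true link makes the full-data fit exact, but it leaves all intermediate rates unsafe.

**Proposition 4 (Probit Fit to Probit Data).** *Let $H=F=\Phi$, $\alpha_n\to0$ and $\alpha_n/p_n\to\infty$. There are five-point instances with $\mathbb P(Y=1)=p_n$ and $\min_xt(x)\to\infty$ such that $\mathrm{AUC}(z)\to1$ and every fit has $\mathrm{AUC}(s)\to0$.*

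*The condition $\alpha_n\to0$ cannot be dropped: if $p_n\to0$ and $\alpha_n\ge\alpha_0>0$, every fit has AUC at least $\alpha_0^2/16-o(1)$.*

## 7 Discussion

Retaining the Fisher information does not guarantee that a recalibrated model ranks well. In the lossless regime, that guarantee holds exactly for compatible exponential or power tails. For logistic regression under an unknown Gumbel-type link, it holds exactly at the balanced order.

These are worst-case statements about population fits. For the probit they involve logarithms of $1/p$, so near-total reversal in our examples needs extremely rare events. We do not claim that it is typical, and we have not optimized the constants. The exact value of $\Delta(F,H)$ for $0<\omega<\infty$, and the analogous classification for losses other than the log-loss, remain open.

---

# Supplementary Material

## A Proofs for the Proposed Counterexample

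**Proof of Proposition 1.** Write $q=q_H$, and take $T_0\ge K-2$.

*Step 1: a separating functional.* By the definition of an obstruction, the box $\prod_{i\le3}[q(t_i-M),q(t_i+M)]$ misses the plane spanned by $(1,1,1)$ and $(z_1,z_2,z_3)$. Hence some linear functional $r(s)=\sum_{i\le3}r_is_i$ vanishes on this plane and is positive on the box. Let
$$\mathcal B=\prod_{i\le3}[q(t_i-K),q(t_i+M/2)],\qquad r_0=\sum_{i\le3}r_iq(t_i),\qquad r_{\min}=\min_{\mathcal B}r .$$
Positivity on the larger box says that
$$\sum_{r_i>0}r_i\,[q(t_i)-q(t_i-M)]+\sum_{r_i<0}|r_i|\,[q(t_i+M)-q(t_i)]<r_0 .$$
The difference $r_0-r_{\min}$ is the same expression with $M$ replaced by $K$ in the first sum and by $M/2$ in the second. Comparing term by term and using Assumption 1, as $t_1\to\infty$,
$$1-\frac{r_{\min}}{r_0}\le\max\Big\{\frac{Q(-K)}{Q(-M)},\frac{Q(M/2)}{Q(M)}\Big\}+o(1)\le\frac1{1+e^{-\xi K}}+o(1).$$
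The last step uses $M\ge2K$ and the convexity of $Q$. Thus $r_{\min}/r_0\ge e^{-\xi K}/2-o(1)$. Convexity also gives
$$\frac{q(t_3+K)-q(t_3-K)}{q(t_3+6K)-q(t_3)}\to\frac{e^{-\xi K}Q(2K)}{Q(6K)}\le\frac{e^{-\xi K}}3 .$$
The error terms depend only on $H$, $M$ and a lower bound for $t_1$. They vanish for $H=\sigma$, where $q(t)=t$. Therefore, for $t_1\ge T_0$, the number $V=[q(t_3+6K)-q(t_3)]/r_0>0$ satisfies
$$Vr_{\min}>q(t_3+K)-q(t_3-K). \tag{4}$$

*Step 2: the instance.* Put $t_4=t_3$, $t_5=t_3+K$ and $z_i=q_F(t_i+L)$ for $i\le5$. The space
$$\mathcal V=\{s\in\mathbb R^5:\ s_4=s_3+V\,r(s_1,s_2,s_3)\}$$
has dimension four and contains $\mathbf 1$ and $z=(z_i)$. Extend these two vectors to a basis $\mathbf 1,z,z',z''$, and set $x_i=(z_i,z_i',z_i'')$. The affine scores on these five points are exactly the elements of $\mathcal V$.

Let $w=(\varepsilon,\varepsilon,\varepsilon,1,\nu)$. Give $(x_i,1)$ mass $w_i$ and $(x_i,0)$ mass $w_ie^{t_i+L}$, and normalize. This is an $F$-instance with $\tau=0$, $\theta_*=(1,0,0)$ and the required levels.

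*Step 3: the fits.* A fit minimizes $\sum_iw_iD(t_i,\ell_H(s_i))$ over $\mathcal V$. The coordinate $s_5$ is unconstrained, so $s_5=q(t_3+K)$.

The element of $\mathcal V$ with $s_i=q(t_i)$ for $i\ne4$ has $s_4=q(t_3+6K)$. By (2), its objective is at most $\varphi(6K)$. If instead $(s_1,s_2,s_3)\notin\mathcal B$, then (2) and $t_1-K\ge-2$ show that the objective is at least
$$\varepsilon\,\sigma(-2)\min\{\varphi(-K),\varphi(M/2)\}>\varphi(6K),$$
because $\sigma(-2)>1/10$. So every fit has $(s_1,s_2,s_3)\in\mathcal B$, and (4) gives
$$s_4\ge q(t_3-K)+Vr_{\min}>q(t_3+K)=s_5 .$$

*Step 4: the regret.* The AUC is a sum over unordered pairs of points, and $z$ maximizes each term. Keeping only the pair $\{x_4,x_5\}$,
$$\mathrm{Reg}\ge P_1(x_4)P_0(x_5)-P_1(x_5)P_0(x_4)\ge\frac{\nu(e^K-1)}{(1+3\varepsilon+\nu)(1+3\varepsilon+\nu e^K)} .$$
If $M\le1$, then $\varphi(6K)\le18K^2$ and $\varphi(-K)\ge\varphi(K)\ge K^2/3$. Hence $\varepsilon\le540$, and the bound is at least $cM$.

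If $M\ge10$, then $\varepsilon\le C\log M/M$, $\nu=1/M$ and $\nu e^K=M$. The bound is then at least $1-C\log M/M$. ∎

The points $x_3,x_4,x_5$ carry at least a third of $P_1$, so (1) gives
$$A-K\le t_3\le A+\log3 . \tag{5}$$
Moreover, $A-t_3$ depends only on $M$ and the gaps between the levels. Given $M$, the gaps and $\alpha$, we can therefore choose $t_3$ to obtain any prescribed $p$.

**Proof of Proposition 2.** Let $\tilde\mu=\pi P_1+(1-\pi)P_0$, $\eta=\sigma(-t)$ and $f=\bar H(s)$. Then $dP_1=\eta\,d\tilde\mu/\pi$. Let $\hat P$ be the probability measure proportional to $f\,d\tilde\mu$. We have
$$\mathrm{KL}(P_1\|\hat P)=\int\log\frac\eta f\,dP_1+\log\int\frac f\eta\,dP_1\le\int\Big(\log\frac\eta f+\frac f\eta-1\Big)dP_1\le\mathcal E(s).$$
The last step holds because $\eta D(t,u)=\eta\log\frac\eta f+(1-\eta)\log\frac{1-\eta}{1-f}$, and the second term is at least $f-\eta$.

For a score $g$, let $R_g(x)=\tilde\mu(g>g(x))+\frac12\tilde\mu(g=g(x))$. Then
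$$\int R_g\,dP_1=\frac\pi2+(1-\pi)\,\mathrm{AUC}(g).$$
Symmetrizing over pairs gives
$$\int R_gf\,d\tilde\mu\le\frac12\iint\max\{f(x),f(x')\}\,d\tilde\mu(x)\,d\tilde\mu(x'),$$
with equality for $g=s$. Hence $\int(R_z-R_s)\,d\hat P\le0$. Since $|R_z-R_s|\le1$, Pinsker's inequality yields
$$(1-\pi)\big(\mathrm{AUC}(z)-\mathrm{AUC}(s)\big)\le\|P_1-\hat P\|_1\le\sqrt{2\mathcal E(s)} .$$

For the second claim, put $m=\int R_s\,dP_1>0$ and $U=\{R_s\le2m\}$. Markov's inequality gives $P_1(U)\ge1/2$. The set $U$ is an upper level set of $s$, so
$$\tilde\mu(U)^2/2=\int_UR_s\,d\tilde\mu\le2m\,\tilde\mu(U).$$
As $f$ decreases in $s$, it follows that $\hat P(U)\le\tilde\mu(U)\le4m$. By data processing,
$$\mathcal E(s)\ge P_1(U)\log\frac1{\hat P(U)}-\log2\ge\frac12\log\frac1{4m}-\log2 .$$
Thus $m\ge e^{-2\mathcal E(s)}/16$, and $\mathrm{AUC}(s)\ge m-\pi/2$. ∎

## B Proofs for the Classification of Links

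**Lemma 1 (Rigidity).** *Let $F,H$ be links and $M,T>0$. If no $L\ge T$ admits an $M$-obstruction with $t_1\ge T$, then $\omega(F,H)\le18M$.*

**Proof.** Write $\ell=\ell_F$ and $m=2M$.

*Step 1: one affine map for all levels.* Fix $L\ge T$. For each $t\ge T$, the affine maps $J$ with $|\ell_H(Jq_F(t+L))-t|\le M$ form a closed strip in the plane of coefficients. Any three strips meet by hypothesis, so any finitely many meet by Helly's theorem. Two distinct strips have compact intersection, so all of them meet. We obtain an affine map $J_L$, necessarily increasing, with
$$|\ell_H(J_Lz)-\ell(z)+L|\le M\quad\text{whenever }\ell(z)\ge L+T. \tag{6}$$

For $y\ge0$, let $B_y=J_{T+y}^{-1}\circ J_T$. Fix $z_0>0$ with $\ell(z_0)\ge2T+2M$. For $z\ge z_0$, (6) gives
$$\ell_H(J_{T+y}B_yz)=\ell_H(J_Tz)\ge T+M\ge\ell_H\big(J_{T+y}\,q_F(2T+y)\big).$$
So $\ell(B_yz)\ge2T+y$, and (6) applies at $B_yz$ with $L=T+y$. Combining it with (6) at $z$ with $L=T$,
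$$|\ell(B_yz)-\ell(z)-y|\le m\qquad(z\ge z_0,\ y\ge0). \tag{7}$$

*Step 2: the growth of $\ell$.* Let $y>m$. Then $B_yz>z$ for all $z\ge z_0$, so the slope $b_y$ of $B_y$ is at least one.

- If $b_y=1$, set $\psi(z)=z$ and $\gamma_y=B_yz_0-z_0$.
- If $b_y>1$, set $\psi(z)=\log z$ and $\gamma_y=\log b_y$.

In both cases $\gamma_y>0$, and the iterates satisfy $\psi(B_y^nz_0)=n\gamma_y+O(1)$ as $n\to\infty$. By (7), $|\ell(B_y^nz_0)-\ell(z_0)-ny|\le nm$. Since $\ell$ is increasing, all limit points of $\ell/\psi$ at infinity lie in $[(y-m)/\gamma_y,\ (y+m)/\gamma_y]$.

In particular $\ell\asymp\psi$, so the same case occurs for all $y>m$. Letting $y\to\infty$ shows that $\lambda=\lim\ell/\psi$ exists in $(0,\infty)$. It follows that
$$|\lambda\gamma_y-y|\le m\qquad(y>m). \tag{8}$$

*Step 3: the translation parts.* We claim that for each $\delta>0$ there is $z_2\ge z_0$ such that, for all large $y$,
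$$|\lambda\psi(B_yz_2)-\lambda\psi(z_2)-y|\le m+\delta. \tag{9}$$
If $\psi(z)=z$, this follows at once from (8). Otherwise write $B_yz=b_y(z+d_y)$. It suffices to show that $d_y$ stays bounded as $y\to\infty$, since we can then take $z_2$ large and use (8).

We have $d_y>-z_0$ because $B_yz_0>0$. Fix $y_0>m$, and fix $z_1$ with $\ell(z_1)\ge\ell(z_0)+y_0+3m$. By (7),
$$\ell(B_yz_1)\ge\ell(z_0)+y+y_0+2m\ge\ell(B_{y_0}B_yz_0).$$
Thus $B_yz_1\ge B_{y_0}B_yz_0$. Since $B_yz_0\to\infty$,
$$\liminf_{y\to\infty}\frac{z_1+d_y}{z_0+d_y}\ge b_{y_0}>1 .$$
This bounds $d_y$ from above and proves the claim.

*Step 4: the oscillation.* For large $z$, put $y_\pm=\lambda\psi(z)-\lambda\psi(z_2)\pm(m+\delta)$. By (9), $B_{y_-}z_2\le z\le B_{y_+}z_2$. Then (7) gives
$$|(\ell-\lambda\psi)(z)-(\ell-\lambda\psi)(z_2)|\le2m+\delta .$$
As $\delta$ is arbitrary, $\operatorname{osc}(\ell-\lambda\psi)\le4m=8M$. By (6) with $L=T$, also $\operatorname{osc}(\ell_H-\lambda\psi\circ J_T^{-1})\le10M$. Up to additive constants and $o(1)$ terms, the pair $(\lambda\psi,\lambda\psi\circ J_T^{-1})$ is admissible. ∎

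**Proof of Theorem 1.** *Lower bounds.* Suppose $\omega>18M$. By Lemma 1, for every $T$ there is an $M$-obstruction with $L\ge T$ and $t_1\ge T$. For $T\ge T_0$, Proposition 1 turns it into an instance that is eligible in the definition of $\Delta(F,H)$.

If $\omega>0$, the choice $M=\min\{1,\omega\}/19$ gives $\Delta\ge c\min\{1,\omega\}$. If $\omega=\infty$, letting $M\to\infty$ gives $\Delta=1$.

*Upper bound.* Let $w>\omega$. Choose an admissible pair such that, at all large arguments,
$$\ell_F-\psi_1\in[a_1,a_1+w_1],\qquad\ell_H-\psi_2\in[a_2,a_2+w_2],\qquad w_1+w_2\le w .$$
For either admissible type, the equation
$$\psi_2(s)=\psi_1(z)-L+a_1+w_1-a_2$$
defines $s$ as an affine function of $z$. If $t\ge T$, then $\ell_F(z)\ge T$ and, for large $T$, $\psi_2(s)\ge T-a_2$. So both $z$ and $s$ are large, and $0\le u-t\le w$.

By (2), this score has $\mathcal E\le\varphi(w)\le\min\{w^2/2,w\}$, and hence so does every fit. Apply Proposition 2 with $\pi\le e^{-T}$. Then let $T\to\infty$ and $w\downarrow\omega$. ∎

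## C Proofs for the Optimal Downsampling Rate

**Proof of Theorem 2.** Put $k=|\kappa(\Lambda)|$. As $p\to0$, $k$ is bounded and $k^{-1/2}=o(\Lambda)$. Let $y=t-A=\ell_F(z)-\Lambda$ and
$$S(y)=\frac{q_F(\Lambda+y)-q_F(\Lambda)}{q_F'(\Lambda)} .$$
An instance with event probability $p$ amounts to a law $P_1$ and a level function $t$ such that $\int e^y\,dP_1=1$ and $S(y(x))$ is affine in $x$.

The function $S$ is increasing, with $S(0)=0$ and $S'(0)=1$. By Assumption 2, on $|y|\le\Lambda/2$ the ratio $S''/S'$ has constant sign and
$$k/C_0\le|S''/S'|\le C_0k \tag{10}$$
for a constant $C_0$. If $\xi=0$, then $\kappa$ is continuous and vanishes at $\pm\infty$. In that case $|\log S'(y)|\le C+|y|/4$, so
$$|S(y)|\le Ce^{|y|/4}\qquad(y\in\mathbb R). \tag{11}$$

Exchanging the two labels replaces $(t,A,S(y))$ by $(-t,-A,-S(-y))$. This preserves the regret of the logistic fit and all the properties of $S$ just listed. The proofs of Propositions 1 and 2 do not use $\alpha\le1$, so they apply after the exchange. We may therefore assume $A\ge0$.

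*Lower bounds.* Consider three levels with equal gaps $h$, whose values of $y$ lie in $[-\Lambda/2,\Lambda/2]$. Let $\delta_1,\delta_2$ be the two increments of $S$. By (10), $\log(S'(y+h)/S'(y))$ has constant sign and modulus at least $kh/C_0$ on the first gap. Hence $|\log(\delta_2/\delta_1)|\ge kh/C_0$.

If an affine function of $S$ matched the three levels within $M\le h/4$, we would have
$$|\log(\delta_2/\delta_1)|\le\log\frac{h+2M}{h-2M}\le\frac{8M}h .$$
So the levels form an $M$-obstruction whenever
$$M\le h/4\quad\text{and}\quad8M<kh^2/C_0 . \tag{12}$$
We position them to give event probability $p$, as explained after (5). By (5), they lie in the required window if $h+K=o(\Lambda)$. They satisfy $t_1\ge K-2$ if
$$A-2K-2h\ge-2 . \tag{13}$$

First take $h=\min\{(1+A)/4,\ k^{-1/2}\}$ and $M=c_0kh^2$. For a small constant $c_0$, we have $M\le1$, and (12) holds because $kh\le k^{1/2}$ is bounded. Condition (13) holds because $K\le1/2$. Proposition 1 gives
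$$\Delta_F(p,\alpha)\ge ckh^2\ge c\min\{1,\Gamma\}.$$

Next suppose $\Gamma\to\infty$, so that $A\to\infty$ and $k^{-1/2}=o(A)$. Fix $M\ge10$, and take $h=C_Mk^{-1/2}$ with $C_M$ large enough for (12). Then (13) holds eventually, so $\liminf\Delta_F(p,\alpha)\ge1-C\log M/M$. Let $M\to\infty$.

*Upper bound.* The claim is trivial if $\Gamma$ is bounded below, in particular if $\xi>0$. Let $\xi=0$ and $y_*=k^{-1/2}$. By (10), there is $C_1$ with
$$|S(y)-y|\le C_1ky^2\le C_1\qquad(|y|\le y_*).$$
We may assume $y_*\ge2A+2C_1$, since otherwise $\Gamma\ge c$. Consider the affine score $u=A+S(y)$, and recall that $t=A+y$. There are three ranges.

- If $|y|\le y_*$, then (2) gives
$$D\le C\min\{1,e^{A+y}\}\,k^2y^4\le Ck^2(1+A)^4(1+e^y).$$
- If $y>y_*$, then $S(y)\ge y_*/2$. By (2) and (11),
$$D\le S(y)+e^{y-S(y)}\le Ce^{-y_*/2}e^y .$$
- If $y<-y_*$, then $u\le-y_*/2$, $t\le-|y|/2$ and $|u|\le|S(y)|$. By (3) and (11),
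$$D\le Ce^{-y_*/4}.$$

Now $e^{-y_*/4}\le Cy_*^{-4}=Ck^2$ and $\int(1+e^y)\,dP_1=2$. So this score, and hence every fit, has $\mathcal E\le C\Gamma^2$. Since $\pi\le1/2$, Proposition 2 gives $\mathrm{Reg}\le C\Gamma$. ∎

**Proof of Corollary 1.** If $\alpha_n\asymp p_n$, then $A_n$ is bounded and $\Gamma\to0$.

Otherwise, pass to a subsequence with $|A_n|\to\infty$ and $|A_n|,\Lambda_n\ge1$. For $t\ge1$, define
$$\kappa(t)=\sup_n|A_n|^{-1}\min\{1,\Lambda_n/t\}.$$
This function is positive, nonincreasing and tends to zero, and $t\kappa(t)$ is nondecreasing. It is therefore continuous and satisfies parts 1 and 2 of Assumption 2.

Extend $\kappa$ to a nonnegative continuous function that vanishes on $(-\infty,0]$. Let $q(0)=0$, $q'(t)=\exp\int_0^t\kappa$ and $F=\sigma\circ q^{-1}$. Then $F$ is a link satisfying Assumption 2 with $\xi=0$. Along the subsequence, $\Gamma\ge|A_n|\to\infty$, so Theorem 2 gives $\Delta_F(p_n,\alpha_n)\to1$. ∎

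## D Proofs for Application to Probit Regression

Write $\ell=\ell_\Phi$ and $q=q_\Phi$. The expansion of Mills' ratio gives $\ell(z)\sim z^2/2$, $\ell'(z)\sim z$ and $\ell''(z)\to1$ as $z\to\infty$. Hence, as $t\to\infty$,
$$q(t)\sim\sqrt{2t},\qquad q'(t)\sim\frac1{\sqrt{2t}},\qquad\kappa(t)=-\frac{\ell''(q(t))}{\ell'(q(t))^2}\sim-\frac1{2t}. \tag{14}$$
By symmetry, $\kappa$ also vanishes at $-\infty$. So Assumptions 1 and 2 hold with $\xi=0$.

**Proof of Proposition 3.** Insert (14) into Theorem 2, using $\Lambda\sim\log(1/p)$ and $A=\log(\alpha/p)+o(1)$. ∎

**Proof of Proposition 4.** The hypotheses say that $L\to\infty$ and $A\to\infty$. Fix $M\ge10$. Take three levels with gaps $h=A/3$, positioned to give event probability $p_n$. By (5), $t_i=iA/3+O(1)$. For $v\ge0$, define
$$\rho(v)=\log\frac{q(t_3+v)-q(t_2+v)}{q(t_2+v)-q(t_1+v)} .$$

For $0\le v\le A$, put $t_i'=t_i+v$. The ratios $t'_{i+1}/t'_i$ are bounded and stay away from one. So (14) gives, uniformly in $v$,
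$$\rho'(v)=\frac{1+o(1)}{2\sqrt{t_1't_2'}}-\frac{1+o(1)}{2\sqrt{t_2't_3'}}\ge\frac cA .$$
For $v\ge A$, we have $\rho(v)\ge-h\sup_{t\ge t_1+A}|\kappa(t)|\ge-\frac18-o(1)$, whereas
$$\rho(0)\to\log\frac{\sqrt3-\sqrt2}{\sqrt2-1}<-\frac14 .$$
Together these estimates give $\rho(L)-\rho(0)\ge c\min\{L,A\}/A$.

Suppose the levels were not an $M$-obstruction. Then some affine $J$ would satisfy $Jq(t_i+L)=q(t_i)+O(MA^{-1/2})$ for $i\le3$. The increments of $q(t_i)$ are of order $A^{1/2}$, and affine maps preserve ratios of increments. Hence $|\rho(L)-\rho(0)|=O(M/A)$, which contradicts $\min\{L,A\}\to\infty$.

Proposition 1 therefore gives, for all large $n$, an instance with regret at least $1-C\log M/M$ and all levels at least $A/3-K$. Letting $M$ grow sufficiently slowly with $n$ proves the first claim.

For the second claim, the score $s=z$ has $u-t=L$. By (2), every fit has $\mathcal E\le\varphi(L)\le L$. Proposition 2 gives $\mathrm{AUC}(s)\ge\alpha_0^2/16-\pi/2$, and $\pi\to0$. ∎
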